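# A Sharp Trade-off Between Variance and Completion Time in Markovian Importance Sampling of Reversible Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study importance sampling for the expected reward over a regenerative cycle of a positive recurrent, reversible Markov chain on a locally finite graph. We prove a nonasymptotic inequality between the variance of the filtered estimator and the expected length of the simulated cycle. It covers every time-homogeneous reversible change of measure that is followed to the end of the cycle. These include every approximate zero-variance sampler, whatever approximation is used, and every time-homogeneous Markov sampler for a birth–death chain. If the positive transition probabilities are bounded below, none of these samplers is logarithmically efficient for small steady-state probabilities once run length is counted. When the value function varies slowly and the reward is concentrated at one scale, we find the exact trade-off. It does not depend on the model: the best pairs of exponents for variance reduction and speed-up form an arc of the unit circle, and the best speed-up exponent is $1/\sqrt2$. For steps of any fixed size, the $M/M/1$ queue is extremal. For chains that need not be reversible, we give a sharp integral test for termination of the zero-variance sampler with a terminal reward.

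*Key words:* importance sampling; completion time; reversible Markov chain; regenerative simulation

*MSC2020 subject classification:* Primary: 65C05, 65C40; secondary: 60J10

## 1. Introduction.

Importance sampling estimates an expectation by simulating under an altered law and correcting with a likelihood ratio. When rewards accumulate along a Markov chain, each reward can be weighted by the likelihood ratio accrued up to the time it is earned. This is the *filtered* estimator of Glasserman [8]. Awad, Glynn, and Rubinstein [2] showed that it has zero variance under a change of measure that is again Markov. The transition probabilities are proportional to $P(x,y)u^*(y)$, where $u^*$ is the value function.

Two recommendations are drawn in [2]. The first is to confine the search for a good sampler to Markov changes of measure, and in particular to those obtained by replacing $u^*$ with an approximation $u$. L'Ecuyer and Tuffin [15] call this *approximate zero-variance* simulation. The second is to make sure that the simulation terminates, because the zero-variance sampler often does not. Variance and completion time are controlled in [2] by separate Lyapunov conditions. Whether both can be small at once is not examined.

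We show that for regenerative cycles of reversible chains they cannot, and we determine the trade-off. Let $\alpha$ be the expected number of visits to a rare set during a cycle. Crude Monte Carlo needs at least of order $1/\alpha$ transitions to estimate $\alpha$ to fixed relative precision. If the positive transition probabilities are bounded below, then every approximate zero-variance sampler needs at least of order $\alpha^{-c}$ transitions, for an explicit $c>0$ (Corollary 1). This holds for every choice of $u$. Here the sampler is time-homogeneous and is followed until the cycle ends.

The exponents obey a simple law. Suppose that a sampler reduces the second moment by a factor $\alpha^{-\xi}$ and the total work by a factor $\alpha^{-\eta}$, with $\eta\ge0$. Under the regularity conditions of §4, which ask mainly that $\log u^*$ change little in one step,

$$\xi^2+\eta^2\le 1 .$$

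Every point of the circle with $0\le\eta\le\xi$ is attained, in every such model (Theorem 3). The zero-variance function lies at $(1,0)$ and saves no work at this scale. The best sampler uses its square root and still costs $\alpha^{-(1-1/\sqrt2)+o(1)}$. For steps of fixed size the circle becomes an explicit convex curve, which the $M/M/1$ queue attains (Example 1). We also find the exact range of exponential costs for which that queue admits a time-homogeneous Markov sampler that terminates and has finite variance (Example 2).

The closest earlier work is that of Asmussen, Rubinstein, and Wang [1]. They computed the efficiency gain for the $M/M/1$ queue when a single altered traffic intensity is used for the whole cycle. Our upper bounds for that queue are calculations of the same kind. What is new is the lower bound, which allows arbitrary state dependence and arbitrary reversible chains, and the universality of the frontier.

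Known failures of importance sampling, such as those of Glasserman and Kou [9] and Bassamboo et al. [3], concern state-independent samplers. They were repaired by state dependence (Dupuis et al. [7], Blanchet and Glynn [4]), which cannot help in the class studied here. Blanchet and Liu [5] study variance together with termination time for heavy-tailed random walks. Hartmann and Jöster [11] discuss the infinite run lengths observed in [2] for diffusions.

Practitioners commonly switch importance sampling off once the rare set is reached; see Goyal et al. [10]. That device, Russian roulette, and time-dependent kernels all lie outside our class. Our results show that some departure from the class is necessary, and they measure the loss from staying in it.

Section 2 gives the setting, §3 the lower bound, §4 the frontier, and §5 the queueing examples. Section 6 has two results that do not need reversibility.

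## 2. Markovian samplers for regenerative expectations.

Let $X$ be an irreducible recurrent Markov chain on a countable set $S$, with transition matrix $P$. Fix $z\in S$, start the chain at $z$ unless stated otherwise, and put $T=\inf\{n\ge1:X_n=z\}$. Let $\pi$ be the invariant measure with $\pi(z)=1$. For $f\ge0$ with $f(z)=0$, we wish to estimate

$$\alpha=\mathrm E\,Z=\sum_x\pi(x)f(x),\qquad Z=\sum_{n<T}f(X_n).$$

We assume $0<\alpha<\infty$. This is the numerator of the steady-state ratio formula in [2, Remark 6]. Put $u^*(x)=\mathrm E_xZ$ for $x\ne z$, and $u^*(z)=0$. Then $u^*=f+Pu^*$ off $z$, and $Pu^*(z)=\alpha$.

A *Markov sampler* is a transition matrix $M$ with the same positive entries as $P$. We write $Q$ for the law of the chain with matrix $M$. The filtered estimator is

$$W=\sum_{n<T}f(X_n)L_n,\qquad L_n=\prod_{k<n}\frac{P(X_k,X_{k+1})}{M(X_k,X_{k+1})}.$$

It is unbiased by monotone convergence. The sampler terminates almost surely exactly when $M$ is recurrent. In that case $\pi_M$ denotes its invariant measure with $\pi_M(z)=1$, so that $\mathrm E_QT=\sum_x\pi_M(x)$. Define

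$$V=\mathrm E_QW^2/\alpha^2,\qquad \mathcal C=V\,\mathrm E_QT .$$

At least one replication must be run. Hence the expected number of transitions needed to bring the relative variance down to one lies between $\mathcal C/2$ and $\mathcal C$. We call $\mathcal C$ the *cost*.

Let $H(x,y)=P(x,y)^2/M(x,y)$ for $y\neq z$, let $H(x,z)=0$, and put $m(x)=\mathrm E_{Q_x}W^2$ for $x\ne z$. Expanding the square, as in [2, Theorem 5], shows that $m$ is the minimal nonnegative solution of

$$m=f(2u^*-f)+Hm\quad\text{off }z,\qquad\text{and}\qquad \alpha^2V=Hm(z). \tag{1}$$

In particular, $m\le v$ whenever $v\ge0$ satisfies $v\ge 2fu^*+Hv$ off $z$. Jensen's inequality gives $m\ge (u^*)^2$.

The *approximate zero-variance sampler* built from a function $u>0$ is

$$M_u(x,y)=P(x,y)u(y)/Pu(x).$$

The following assumption is in force in §§3–5.

**Assumption 1.** *The chain is positive recurrent and reversible, each state has finitely many neighbors, and*

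$$\bar n:=\frac1\alpha\,\mathrm E\sum_{n<T}nf(X_n)=\frac1\alpha\sum_x\pi(x)u^*(x)<\infty .$$

The last condition holds if $u^*$ is bounded, and hence if $f$ has finite support. Under Assumption 1, every $M_u$ is reversible with respect to $\pi uPu$. If the transition graph is a tree, possibly with loops, then every Markov sampler is reversible.

We measure rarity by

$$\ell=\sum_x\nu(x)\log g(x),\qquad\text{where } g=u^*/\alpha,\quad \nu=\pi f/\alpha .$$

The negative part of $\log g$ is $\nu$-integrable, since $\nu/g\le\pi$ where $g>0$. If $f=I_B$, then $u^*\ge1$ on $B$, so $\ell\ge\log(1/\alpha)$. For crude Monte Carlo, (1) gives

$$e^{\ell}\le\sum_x\nu(x)g(x)\le V\le 2\sup g. \tag{2}$$

## 3. A lower bound on variance and completion time.

The proof sums a two-point inequality against the electrical current generated by $u^*$; see Lyons and Peres [16] for such currents. We also test a superharmonic function against a density, as in Donsker and Varadhan [6].

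Let $c(x,y)=\pi(x)P(x,y)$, which is symmetric, and let $S_+=\{g>0\}$. If $y\ne z$ and $g(y)=0$, then $g$ vanishes at every neighbor of $y$. So the only possible neighbor of $S_+$ outside $S_+$ is $z$. On edges with $g(y)>g(x)$ define the current

$$j(x,y)=c(x,y)\,(g(y)-g(x)).$$

Then $j_z(y):=j(z,y)=P(z,y)g(y)$ is a probability distribution on $S_+$. Let $\mathcal E$ be the set of current-carrying edges $(x,y)$ with $x\ne z$. For such an edge write $\Delta F=F(y)-F(x)$ and $t=\Delta\log g>0$.

For $\delta>0$, the *roughness* of the problem is

$$D_\delta=\sum_{\mathcal E}j\,(t-\delta)^++\sum_yj_z(y)\log g(y).$$

The last sum is a relative entropy, so it is nonnegative. The *circulation* of a recurrent sampler is

$$A=\sum_{g(y)>g(x)}j(x,y)\,\omega(x,y)^+,\qquad \omega(x,y)=\log\frac{\pi_M(x)M(x,y)}{\pi_M(y)M(y,x)},$$

where the sum is over edges. It vanishes when $M$ is reversible. Finally, put

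$$\mathcal R_\delta=\{(\xi,\eta):\ \sinh^2(\delta\xi/2)+\sinh^2(\delta\eta/2)\le\sinh^2(\delta/2)\},$$

$$\kappa(\gamma,\delta)=\max\{(1-\gamma)\xi+\gamma\eta:\ (\xi,\eta)\in\mathcal R_\delta\},\qquad 0<\gamma\le1/2 .$$

The set $\mathcal R_\delta$ is compact and convex. It tends to the unit disc $\mathcal R_0$ as $\delta\downarrow0$. We have $1/2\le\kappa\le1$, and

$$\kappa_\delta:=\kappa(1/2,\delta)=\delta^{-1}\operatorname{arccosh}\big(\cosh^2(\delta/2)\big)<1,\qquad \lim_{\delta\downarrow0}\kappa_\delta=1/\sqrt2 .$$

**Lemma 1.** *If $F:S_+\to\mathbb R$ has $\nu$-integrable negative part, then*

$$\sum_{\mathcal E}j\,(\Delta F)^++\sum_yj_z(y)F(y)=\sum_{\mathcal E}j\,(\Delta F)^-+\sum_x\nu(x)F(x).$$

**Proof.** The total current is at most $\sum\pi g=\bar n<\infty$. At $x\in S_+$, inflow minus outflow equals $\pi(x)(g-Pg)(x)=\nu(x)$. For bounded $F$, the identity follows by rearranging an absolutely convergent sum. In general, truncate $F$ at $\pm K$ and let $K\to\infty$. The positive and negative parts of both $F$ and $\Delta F$ converge monotonically, and $j_z$ has finite support. ∎

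The next lemma says that edges with $t<\delta$ are no more favorable to a sampler than edges with $t=\delta$.

**Lemma 2.** *Let $\delta>0$, $0<\gamma\le1/2$, $\kappa=\kappa(\gamma,\delta)$, and $\Phi(a,a')=(\cosh a\cosh a')^{1/2}$. There is a constant $\mu\in[1,\sqrt2]$ such that, for all real $a,a'$ and all $t>0$,*

$$(1-2\gamma)a+a'\le\kappa t+(t-\delta)^++\frac2\mu\cdot\frac{\Phi(a,a')-\cosh(t/2)}{\sinh(t/2)} .$$

**Proof.** Write $\zeta=1-2\gamma$ and $d=\delta/2$. We have

$$\Phi^2=1+\sinh^2\tfrac{a'+a}{2}+\sinh^2\tfrac{a'-a}{2}.$$

The substitution $a=(\xi-\eta)d$, $a'=(\xi+\eta)d$ therefore shows that $2\kappa d$ is the maximum of $\zeta a+a'$ on $\{\Phi\le\cosh d\}$. The maximizer $(a_0,a_0')$ satisfies $\Phi=\cosh d$ and $\tanh a_0=\zeta\tanh a_0'$, with $0\le a_0\le d\le a_0'$. Put $\mu=\tanh a_0'/\tanh d\ge1$, and for $\tau>0$ define

$$k(\tau)=\max_{a,a'}\Big\{\zeta a+a'-\frac2\mu\cdot\frac{\Phi(a,a')-\cosh\tau}{\sinh\tau}\Big\}.$$

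We must show that $k(\tau)\le2\kappa\tau+2(\tau-d)^+$.

The function $\Phi$ is strictly log-convex and grows exponentially. So the maximum is attained at the unique solution of

$$\Phi\tanh a=\zeta\mu\sinh\tau,\qquad \Phi\tanh a'=\mu\sinh\tau .$$

For $\tau=d$ this solution is $(a_0,a_0')$, so $k(d)=2\kappa d$. Put $\sigma=\sinh^2\tau$. Eliminating $a$ and $a'$ gives $(\Phi^2-\zeta^2\mu^2\sigma)(\Phi^2-\mu^2\sigma)=1$ with $\Phi^2>\mu^2\sigma$. Hence

$$\Phi^2=1+\sigma(c_++\chi),\qquad c_\pm=\frac{\mu^2(1\pm\zeta^2)}2,\qquad \chi=\frac{\sqrt{1+c_-^2\sigma^2}-1}{\sigma}.$$

The function $\chi$ is nondecreasing in $\sigma$ and takes values in $[0,c_-]$. At $\tau=d$ we have $c_++\chi=1$. Thus $1/2\le c_+\le1$ and $\mu\le\sqrt2$. As $\tau\downarrow0$, the maximizer is $O(\tau)$, so $k(0+)=0$.

The envelope theorem gives $k'(\tau)=2w/\mu$, where $w=(\Phi\cosh\tau-1)/\sigma>0$. Squaring the relation $1+w\sigma=\Phi\cosh\tau$ yields

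$$w^2-\frac{(1-w)^2}{1+\sigma}=c_++\chi. \tag{3}$$

Suppose that $\tau\le d$. Then $\Phi\le\cosh\tau$, so $w\le1$, and (3) gives $w\ge1/\sqrt2$. Also $1-c_+\le c_-$, because $1-c_+$ is a value of $\chi$. It follows from (3) that

$$1-w=\frac{1-w^2}{1+w}\le\frac{1-c_+-\chi}{1+w}\le\frac{c_--\chi}{\sqrt2}.$$

Since $\gamma>0$, we have $c_->0$. Differentiating the identity $2\chi=\sigma(c_-^2-\chi^2)$ gives

$$\frac{d\chi}{d\sigma}=\frac{(c_-^2-\chi^2)^2}{2(c_-^2+\chi^2)}\ge\frac{(c_--\chi)^2}{2}\ge(1-w)^2 .$$

Differentiating (3), we obtain

$$\Big(2w+\frac{2(1-w)}{1+\sigma}\Big)\frac{dw}{d\sigma}=\frac{d\chi}{d\sigma}-\frac{(1-w)^2}{(1+\sigma)^2}\ge0 .$$

So $k$ is convex on $[0,d]$, and $k(\tau)\le\tau k(d)/d=2\kappa\tau$ there.

For $\tau>d$, use $\Phi^2\le1+\mu^2\sigma$ and the arithmetic–geometric mean inequality to get $w\le(1+\mu^2)/2$. Then $k'\le\mu+1/\mu\le3\le2\kappa+2$, which finishes the proof. ∎

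**Theorem 1.** *Let Assumption 1 hold, and let $M$ be any recurrent Markov sampler. Let $N\le\mathrm E_QT$ be the expected number of visits to $\{f>0\}$ in a cycle under $Q$. For all $0<\gamma\le1/2$ and all $\delta>0$ with $D_\delta<\infty$,*

$$V\,\big(Ne^{A}\big)^{\gamma}\ \ge\ \exp\big\{(1-\kappa(\gamma,\delta))\,\ell-2-D_\delta\big\}. \tag{4}$$

*In particular, if $M$ is reversible, then*

$$\mathcal C\ge\exp\{(1-\kappa_\delta)\ell-2-D_\delta\}.$$

**Proof.** We may assume that $V$, $N$, and $A$ are finite. By (1) and irreducibility, $m$ is finite off $z$, and it is positive on $S_+$. For $x,y\in S_+$ put

$$\rho(x)=\pi(x)g(x),\qquad R(x,y)=H(x,y)m(y)/m(x).$$

Then $\sum\rho=\bar n<\infty$, and $R$ is substochastic by (1).

*Step 1: a balance inequality.* For distinct neighbors $x,y\in S_+$, labeled so that $g(y)\ge g(x)$, put

$$U=\rho(x)M(x,y),\quad U'=\rho(y)M(y,x),\quad Y=\rho(x)R(x,y),\quad Y'=\rho(y)R(y,x),$$

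$$\varepsilon(x,y)=U+U'+Y+Y'-2c(x,y)\,(g(x)+g(y)).$$

The definition of $R$ gives

$$UY=c(x,y)^2g(x)^2\,\frac{m(y)}{m(x)},\qquad U'Y'=c(x,y)^2g(y)^2\,\frac{m(x)}{m(y)}. \tag{5}$$

Let $\bar c=c(x,y)\sqrt{g(x)g(y)}$, $a=\frac12\log(U/U')$, and $a'=\frac12\log(Y/Y')$. Since $UU'YY'=\bar c^{\,4}$,

$$U+U'+Y+Y'=2\sqrt{UU'}\cosh a+2\sqrt{YY'}\cosh a'\ge4\bar c\,\Phi(a,a').$$

Hence, with $t=\log(g(y)/g(x))$,

$$\varepsilon(x,y)\ge4\bar c\,\big(\Phi(a,a')-\cosh(t/2)\big). \tag{6}$$

In particular, $\varepsilon(x,y)\ge0$ when $g(x)=g(y)$. At a loop we have $M(x,x)R(x,x)=P(x,x)^2$, so $M(x,x)+R(x,x)\ge2P(x,x)$. All the sums below converge absolutely because $\sum\rho<\infty$. Therefore

$$\begin{aligned}\sum_{\mathcal E}\varepsilon&\le\sum_{x\in S_+}\rho(x)\big[M(x,S_+)+R(x,S_+)-2P(x,S_+)\big]\\&\le\sum_{x\in S_+}\rho(x)\big[2P(x,z)-M(x,z)\big]=2-J,\end{aligned} \tag{7}$$

where $J=\sum_x\rho(x)M(x,z)>0$. The last equality uses $\rho(x)P(x,z)=j_z(x)$.

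*Step 2: summation along the current.* On an edge of $\mathcal E$ we have $j=2\bar c\sinh(t/2)$. By (5) and the definition of $\omega$,

$$a+a'=\Delta\log(m/g),\qquad 2a=\Delta\log(\pi_M/\rho)+\omega .$$

Define

$$\Theta=\log m-(1+\kappa)\log g-\gamma\log(\pi_M/\rho).$$

Then $(1-2\gamma)a+a'-\kappa t=\Delta\Theta-\gamma\omega$. Multiplying the inequality of Lemma 2 by $j$ and using (6), we get

$$j\,\Delta\Theta\le j\,(t-\delta)^++\gamma j\,\omega^++\varepsilon/\mu .$$

The right side is absolutely summable over $\mathcal E$.

Since $m\ge\alpha^2g^2$,

$$\Theta\ge2\log\alpha+(1-\kappa)\log g-\gamma\log(\pi_M/\rho).$$

Also $\nu\le\rho$, and $\nu$ is carried by $\{f>0\}$, so $\sum\nu\,\pi_M/\rho\le N$. Thus $\Theta$ has $\nu$-integrable negative part, and Jensen's inequality gives

$$\sum\nu\,\Theta\ge2\log\alpha+(1-\kappa)\ell-\gamma\log N. \tag{8}$$

Lemma 1 and (7) now yield

$$\sum\nu\,\Theta\le\sum j_z\Theta+\sum_{\mathcal E}j\,(t-\delta)^++\gamma\sum_{\mathcal E}j\,\omega^++\frac{2-J}{\mu}. \tag{9}$$

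*Step 3: the first transition.* Let $j_z(y)>0$. Then

$$\pi_M(y)=e^{-\omega(z,y)}\frac{M(z,y)}{M(y,z)},\qquad H(z,y)=\frac{j_z(y)^2}{g(y)^2M(z,y)}.$$

Substituting these into the definition of $\Theta$,

$$\begin{aligned}\Theta(y)={}&\log\frac{H(z,y)m(y)}{j_z(y)}+\gamma\log\frac{\rho(y)M(y,z)}{j_z(y)}+(1-\gamma)\log\frac{M(z,y)}{j_z(y)}\\&+(1-\kappa)\log g(y)+\gamma\,\omega(z,y).\end{aligned}$$

Average with respect to $j_z$, and apply Jensen's inequality to each of the first three terms. This gives

$$\sum j_z\Theta\le\log(\alpha^2V)+\gamma\log J+\sum j_z\log g+\gamma\sum_yj_z(y)\,\omega(z,y)^+. \tag{10}$$

Since $\gamma\le1/2\le1/\mu\le1$, we have $\gamma\log J+(2-J)/\mu\le2$. Combining (8), (9), and (10) proves (4).

For the last assertion, take $\gamma=1/2$ and use $A=0$ and $N^{1/2}\le\mathrm E_QT$. ∎

**Corollary 1.** *Let $P$ be positive recurrent and reversible, with every positive entry at least $p_0\in(0,1)$. Put $\delta=\log(1/p_0)$. For every nonempty $B\subset S\setminus\{z\}$ and $f=I_B$, every reversible Markov sampler satisfies*

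$$\mathcal C\ge e^{-2}p_0\,\alpha^{-(1-\kappa_\delta)} .$$

*This applies to $M_u$ for every $u>0$, and to every Markov sampler if the transition graph is a tree.*

**Proof.** A transient sampler has $\mathcal C=\infty$, so assume that $M$ is recurrent. Let $B$ be finite, so that Assumption 1 holds. For neighbors $x\neq z$ and $y$, we have $g(x)\ge Pg(x)\ge p_0g(y)$. Also $g\le1/p_0$ at the neighbors of $z$. Hence $D_\delta\le\delta$. Theorem 1 and the bound $\ell\ge\log(1/\alpha)$ give

$$\mathrm E_QW^2\;\mathrm E_QT\ge e^{-2}p_0\,\alpha^{1+\kappa_\delta}.$$

Both $W$ and $\alpha$ increase with $B$, so the general case follows by exhausting $B$ with finite sets. ∎

Thus no such sampler has cost $\alpha^{-o(1)}$, which is what logarithmic efficiency would require. The corollary covers uniformized $M/M/c$ queues and reversible Jackson networks of any fixed dimension.

**Remark 1 (Terminal rewards and control variates).** In [2, Example 13], termination is obtained by adding a terminal reward $r$. This replaces $W$ by $W+r(L_T-1)$. If $u^*$ is bounded and known exactly, a large $r$ gives both zero variance and short cycles. That escape is unstable.

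Let $\Gamma$ be any mean-zero control variate, for instance the one above or a martingale of Henderson and Glynn [13]. Use the same $M$ and $\Gamma$ for the two rewards $(1\pm\epsilon)f$, where $0<\epsilon<1$. The two estimators $(1\pm\epsilon)W+\Gamma$ differ by $2\epsilon W$. One of them therefore has variance at least $\epsilon^2\operatorname{var}_QW$, and cost at least $\epsilon^2\mathcal C/4$. So a fixed uncertainty about the scale of the answer restores the lower bound, up to a constant factor.

**Remark 2 (Leaving the class).** The problems themselves need not be hard. Move with probabilities proportional to $P(x,y)u^*(y)$, and stop at each visited state $x\neq z$ with probability $f(x)/u^*(x)$. This classical absorption scheme (Spanier and Gelbard [17]) has zero variance and mean length $\bar n$. It escapes Theorem 1 because it does not complete the cycle.

## 4. The attainable frontier.

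We now show that powers of the value function match the lower bound. These samplers use $u^*$, and their purpose here is to establish sharpness. For $r\ge\alpha$, let $\operatorname{osc}(r)$ be the supremum over edges of the absolute change in $\log(r+u^*)$.

**Theorem 2.** *Let Assumption 1 hold. Suppose that $u^*$ is bounded and that $\operatorname{osc}(r)\le\delta$ for some $r\ge\alpha$. For $0\le s\le1$, put*

$$u=(r+u^*)^{(1+s)/2},\qquad G=1+\frac{\sup u^*}{r},\qquad \xi=\frac{s+\sqrt{1+e^{-3\delta}(1-s^2)}}2 .$$

*Then the sampler $M_u$ satisfies*

$$\mathrm E_QT\le G^{s}\,(\mathrm E\,T+\bar n),\qquad V\le2e^{2\delta}(r/\alpha)^2\,G^{1-\xi}. \tag{11}$$

**Proof.** Let $h=1+u^*/r$ and $\theta=(1+s)/2$. Rescale $u$ so that $u=h^\theta\ge1$. The sampler has the reversible measure $\pi uPu$, which is at least one at $z$. By the Cauchy–Schwarz inequality, its total mass is at most

$$\sum\pi u^2\le G^s\sum\pi h\le G^s(\mathrm E\,T+\bar n).$$

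This proves the first bound.

Put $\theta'=1+\xi-\theta$. Then $\theta'\in[1,3/2]$ and $\theta'(\theta'-1)=e^{-3\delta}\theta(1-\theta)$. We claim that

$$P(h^\theta)\,P(h^{\theta'})\le h^{\xi}\,Ph\qquad\text{off }z. \tag{12}$$

Fix $x\ne z$, and let $\Lambda(\lambda)=\log P(h^\lambda)(x)$. The variable $\log h(X_1)$ has range at most $2\delta$, so $|\Lambda'''|\le2\delta\Lambda''$. Hence $\Lambda''$ varies by a factor of at most $e^{3\delta}$ on $[0,3/2]$. For $\lambda$ in this interval, interpolation at $0$ and $1$ gives

$$\Lambda(\lambda)-\lambda\Lambda(1)=\tfrac12\lambda(\lambda-1)\Lambda''(\tilde\lambda)$$

for some $\tilde\lambda\in[0,3/2]$. Adding the cases $\lambda=\theta$ and $\lambda=\theta'$ gives $\Lambda(\theta)+\Lambda(\theta')\le(1+\xi)\Lambda(1)$. Since $Ph=h-f/r\le h$ off $z$, inequality (12) follows.

Now let $v=Kh^{1+\xi}$ with $K=2r^2G^{1-\xi}$, and note that $\xi\le1$. By (12), off $z$,

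$$Hv\le Pu\cdot P(v/u)\le v-Kh^\xi f/r\le v-2rhf\le v-2fu^* .$$

So $m\le v$. Since $h\le e^\delta$ at the neighbors of $z$, we obtain $\alpha^2V\le Hv(z)\le Ke^{2\delta}$. ∎

The hypothesis of Theorem 2 also controls the roughness.

**Lemma 3.** *Suppose that $\operatorname{osc}(r)\le\delta$ for some $r\ge\alpha$ and $\delta>0$. For $K\ge1$ and $\delta'=(1+1/K)\delta$,*

$$D_{\delta'}\le\delta'+\log(Kr/\alpha).$$

**Proof.** On any edge $(x,y)$,

$$u^*(y)\le u^*(x)+(e^\delta-1)(r+u^*(x))\le e^{\delta'}\max(u^*(x),Kr).$$

The second step uses $1+(1+1/K)(e^\delta-1)\le e^{\delta'}$. Let $F=\log\min(u^*,Kre^{\delta'})$. On an edge of $\mathcal E$, either $u^*(x)\ge Kr$ and $t\le\delta'$, or $u^*(x)<Kr$ and $t=\Delta F$. In both cases $(t-\delta')^+\le\Delta F$. Also $F=\log u^*$ on the support of $j_z$. Lemma 1 now gives $D_{\delta'}\le\sum\nu F-\log\alpha$, and the claim follows. ∎

Consider a sequence of problems satisfying Assumption 1, with $\ell$ finite and tending to infinity. The chain may change along the sequence. We use two conditions.

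- For $\delta\ge0$, the sequence is *$\delta$-regular* if there are numbers $r\ge\alpha$ with $\log(r/\alpha)=o(\ell)$ and $\operatorname{osc}(r)\le\delta+o(1)$.
- The sequence is *concentrated* if $\log\sup g=\ell+o(\ell)$ and $\log(\mathrm E\,T+\bar n)=o(\ell)$.

For a concentrated sequence, (2) shows that crude Monte Carlo has $V=e^{\ell+o(\ell)}$ and $\mathcal C=e^{\ell+o(\ell)}$. We therefore define the *gain exponents* of a sampler as the pair

$$\Big(1-\frac{\log V}{\ell},\ \ 1-\frac{\log\mathcal C}{\ell}\Big).$$

The second exponent never exceeds the first, and the first is at most one.

**Theorem 3.**

(i) *Along a $\delta$-regular sequence, take any reversible Markov samplers. Every limit point $(\xi,\eta)$ of their gain exponents with $\eta\ge0$ lies in $\mathcal R_\delta$.*

(ii) *Along a concentrated $0$-regular sequence, every $(\xi,\eta)$ with $\xi^2+\eta^2=1$ and $0\le\eta\le\xi$ is the limit of the gain exponents of $M_u$, where*

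$$u=(r+u^*)^{(1+\xi-\eta)/2}.$$

*In particular, along such a sequence the smallest cost of a reversible Markov sampler is*

$$\exp\{(1-1/\sqrt2)\,\ell+o(\ell)\},$$

*and $u=\sqrt{r+u^*}$ attains it.*

**Proof.** (i) By Lemma 3, $D_{\delta'}=o(\ell)$ for every $\delta'>\delta$. We have $VN^\gamma\le V^{1-\gamma}\mathcal C^\gamma$. Applying (4) and letting $\delta'\downarrow\delta$, we find that

$$(1-\gamma)\xi+\gamma\eta\le\kappa(\gamma,\delta)\qquad\text{for all }0<\gamma\le1/2 .$$

If $\eta=0$, the claim holds because $0\le\xi\le1$. Suppose that $\eta>0$ and $(\xi,\eta)\notin\mathcal R_\delta$. Then $(\xi,\eta)=\lambda(\xi_0,\eta_0)$ for some $\lambda>1$ and some boundary point with $0<\eta_0\le\xi_0$. The outward normal at that point is proportional to $(1-\gamma,\gamma)$ for some $\gamma\in(0,1/2]$. For this $\gamma$ we get $(1-\gamma)\xi+\gamma\eta=\lambda\kappa(\gamma,\delta)$, a contradiction.

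(ii) Put $s=\xi-\eta\in[0,1]$, so that $\xi=(s+\sqrt{2-s^2})/2$. Theorem 2 gives

$$V\le e^{(1-\xi)\ell+o(\ell)},\qquad \mathrm E_QT\le e^{s\ell+o(\ell)}.$$

Every limit point of the gain exponents is thus at least $(\xi,\eta)$ in both coordinates. By (i), it equals $(\xi,\eta)$. The largest value of $\eta$ in $\mathcal R_0\cap\{\eta\le\xi\}$ is $1/\sqrt2$, which gives the last assertion. ∎

**Remark 3 (Efficiency requires circulation).** Along a $\delta$-regular sequence, any Markov samplers with $\mathcal C=e^{o(\ell)}$ must have $A\ge(1-o(1))\ell$. Indeed, (4) gives $\liminf A/\ell\ge(1-\kappa(\gamma,\delta))/\gamma$. The right side tends to one as $\gamma\downarrow0$, because the maximizer defining $\kappa$ tends to $(1,0)$. No choice of $u$ produces any circulation.

## 5. Examples.

Both examples use the uniformized $M/M/1$ queue of [2, Example 18]. Here $S=\mathbb Z_+$, $z=0$, $P(x,x+1)=p<1/2$, and $P(x,(x-1)^+)=q=1-p$. Put $\delta=\log(q/p)$, so that $\pi(x)=e^{-\delta x}$. Every Markov sampler for this chain is reversible. For $x\ge1$ and real $\theta$,

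$$pe^{\theta\delta(x+1)}+qe^{\theta\delta(x-1)}=e^{\theta\delta x}\,\frac{\cosh((\theta-\frac12)\delta)}{\cosh(\delta/2)} . \tag{13}$$

**Example 1 (Stationary probability of a high level).** Let $f=I_{\{b\}}$. Then

$$\alpha=e^{-\delta b},\qquad u^*(x)=r\,(e^{\delta(x\wedge b)}-1),\qquad r=\frac{\alpha}{q-p}.$$

It follows that $\operatorname{osc}(r)=\delta$. Moreover,

$$\ell=\log\sup g=\log\frac{e^{\delta b}-1}{q-p},\qquad \mathrm E\,T=\frac1{1-e^{-\delta}},\qquad \bar n\le\frac{b+\mathrm E\,T}{q-p}.$$

If $\delta\to0$ and $\delta b/\log(1/\delta)\to\infty$, the sequence is concentrated and $0$-regular. So the circle of Theorem 3 is the frontier in heavy traffic.

Now fix $\delta$ and let $b\to\infty$. The sequence is concentrated and $\delta$-regular. We show that every boundary point $(\xi,\eta)$ of $\mathcal R_\delta$ with $0\le\eta\le\xi$ is attained. Put

$$s=\xi-\eta\in[0,1],\qquad \theta=\frac{1+s}2,\qquad \theta'=\frac{1+\xi+\eta}2,\qquad h(x)=e^{\delta(x\wedge b)}.$$

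The boundary equation can be written as

$$\cosh((\theta-\tfrac12)\delta)\cosh((\theta'-\tfrac12)\delta)=\cosh^2(\delta/2),$$

and it forces $\theta'\ge1$. By (13), inequality (12) holds with equality for $1\le x<b$. It is trivial for $x>b$. It holds at $b$ because $h$ is maximal there and $\theta'\ge1$.

The proof of Theorem 2 uses its particular value of $\xi$ only through (12) and $\xi\le1$. So (11) holds with the present $\xi$ and $u=h^\theta$. As in Theorem 3(ii), the gain exponents converge to $(\xi,\eta)$.

Theorem 3(i) is therefore sharp for every $\delta>0$. The optimal cost over all Markov samplers for this queue is $\alpha^{-(1-\kappa_\delta)+o(1)}$.

**Example 2 (Exponential cost).** Let $f(x)=\lambda^x$ for $x\ge1$, with $1<\lambda<q/p$, so that $\alpha<\infty$. It is observed in [2, Example 18] that the zero-variance sampler, with a terminal reward, fails to terminate when $\lambda>\sqrt{q/p}$. One might hope to restore termination by accepting a finite variance. The next result gives the limit of this remedy. Put

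$$\lambda_c=e^{(1+\kappa_\delta)\delta/2}=\sqrt{q/p}\,\exp\Big(\tfrac12\operatorname{arccosh}\frac1{4pq}\Big)<\frac qp .$$

**Corollary 2.** *In Example 2, if $\lambda<\lambda_c$, some Markov sampler has finite variance and finite expected completion time. If $\lambda>\lambda_c$, every Markov sampler that terminates almost surely has infinite variance.*

**Proof.** Suppose that $\lambda<\lambda_c$, and choose $\lambda_1$ with $\max(\lambda,e^{\delta/2})<\lambda_1<\lambda_c$. By (13), a multiple of $\lambda_1^x$ dominates $u^*$. Take $u(x)=e^{\theta\delta x}$ with $\theta<1/2$, so that $M_u$ is positive recurrent. For $v(x)=K\lambda_1^{2x}$, equation (13) gives

$$Hv\le v\cdot\frac{\cosh((\theta-\frac12)\delta)\,\cosh(2\log\lambda_1-(\theta+\frac12)\delta)}{\cosh^2(\delta/2)}\qquad\text{off }0 .$$

The ratio is less than one when $\theta$ is close to $1/2$. For large $K$ we then have $v\ge2fu^*+Hv$, so the variance is finite.

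Now suppose that $\lambda>\lambda_c$, and that $M$ is recurrent with $\mathrm E_QW^2<\infty$. Apply Theorem 1 with $\gamma=1/2$ to the smaller reward $\lambda^bI_{\{b\}}$. Its current equals one on each edge from $0$ to $b$. A telescoping sum gives

$$D_\delta\le\log(1/p)-\log(1-e^{-\delta}).$$

Hence there is a constant $c_0>0$ such that

$$\mathrm E_QW^2\ge c_0\,(\lambda/\lambda_c)^{2b}\,\pi_M(b)^{-1/2}\qquad\text{for all }b\ge1 .$$

So $\pi_M(b)$ grows exponentially. Since $0<m<\infty$ and $m\ge Hm$, we also have $H(b,b+1)H(b+1,b)\le1$. This implies $M(b,b+1)\ge(pq)^2$. The conductances $\pi_M(b)M(b,b+1)$ thus grow exponentially, and their reciprocals are summable. This makes the birth–death chain $M$ transient, a contradiction. ∎

For $p=1/3$, the expectation is finite for $\lambda<2$, while $\lambda_c\approx1.811$.

## 6. Completion time for chains that need not be reversible.

We now drop Assumption 1. We do not know the optimal trade-off in this generality, but two results hold.

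### 6.1. Uniform variance bounds force long cycles.

The Lyapunov functions suggested in [2, Remark 9] are multiples of $u^2$. When $u$ is comparable to $u^*$, they certify a bound $m\le C(u^*)^2$. Such a bound already forces long cycles.

**Theorem 4.** *Let $f=I_B$, and suppose that $\log(r+u^*)$ changes by at most $\delta$ in one transition, for some $r>0$. If a Markov sampler has $V\le C$ and $m\le C(u^*)^2$ off $z$, then*

$$\mathrm E_QT\ge\frac1C\exp\Big\{\frac{\log(1/r)-\delta}{4C(\delta+\log2)}\Big\}.$$

**Proof.** Start from $x\notin B$ with $u^*(x)>0$. Call a *stage* the path up to the first time $\sigma$ at which the chain enters $B$, or $u^*$ vanishes, or $r+u^*$ has at least halved. Let $F=\{X_\sigma\in B\}$. No reward is earned before $\sigma$, so $u^*(x)=\mathrm E_xu^*(X_\sigma)$. Off $F$ we have $u^*(X_\sigma)\le u^*(x)/2$. Hence

$$\mathrm E_{Q_x}[W;F]=\mathrm E_x[u^*(X_\sigma);F]\ge u^*(x)/2 .$$

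The Cauchy–Schwarz inequality gives $Q_x(F)\ge1/(4C)$.

One step after a visit to $B$, we have $r+u^*\ge e^{-\delta}$. A stage lowers $\log(r+u^*)$ by at most $\delta+\log2$. To reach $z$ before returning to $B$, the chain must therefore complete at least $k=(\log(1/r)-\delta)/(\delta+\log2)$ stages outside $B$. This has probability at most $e^{-k/(4C)}$.

Finally, $Q(W>0)\ge1/V\ge1/C$. So the expected number of visits to $B$ in a cycle is at least $e^{k/(4C)}/C$. ∎

### 6.2. When a terminal reward ensures termination.

For $r>0$, let $Q_r$ be the law of the sampler $M_u$ with $u=r+u^*$. This is the zero-variance measure of [2] after a terminal reward $r$ has been added. It terminates in some examples of [2] and not in others. The next result gives a criterion that involves only the tail of $Z$ under the original law.

**Theorem 5.** *Let $\psi:[1,\infty)\to(0,\infty)$ be nondecreasing, and consider the condition*

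$$\mathrm E[Z;Z>a]\le e^{-\psi(a)}\qquad\text{for all large }a. \tag{14}$$

(i) *If $\int_1^\infty\psi(a)^2a^{-2}\,da=\infty$, then (14) implies $Q_r(T<\infty)=1$ for every $r>0$.*

(ii) *If the integral is finite, there are a chain and a bounded reward satisfying (14) for which $Q_r(T=\infty)>0$ for every $r>0$.*

In particular, the condition $\mathrm E\exp(c\sqrt Z)<\infty$ for some $c>0$ ensures termination. The square root cannot be replaced by a smaller power. The proof uses the multiplicative decomposition of a supermartingale (Itô and Watanabe [14]), with accumulated reward as the clock.

**Proof.** (i) Write $Q=Q_r$ and $Z_n=\sum_{k<n}f(X_k)$. Put $U_0=r+\alpha$ and $U_n=r+u^*(X_n)$ for $1\le n\le T$. For $n<T$ and $Z_n\le a<Z_{n+1}$, define

$$U(a)=U_n-(a-Z_n)\ge r,\qquad \Lambda(a)=\int_0^a\frac{da'}{U(a')} .$$

Since $Pu(X_n)=U_n-f(X_n)$, we have $L_nU_n=U_0e^{-\Lambda(Z_n)}$. On $\{T>n\}$,

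$$\mathrm E_Q[U_{n+1}^{-1}\mid X_0,\dots,X_n]-U_n^{-1}=\frac1{U_n-f(X_n)}-\frac1{U_n}=\int_{Z_n}^{Z_{n+1}}\frac{da}{U(a)^2}.$$

Summing over $n$ and using $U_n\ge r$, we obtain

$$\mathrm E_Q\int_0^Z U(a)^{-2}\,da\le1/r. \tag{15}$$

Next, by dominated convergence,

$$U_0\,\mathrm E_Q[e^{-\Lambda(Z_n)};T>n]=\mathrm E[r+Z-Z_n;T>n]\to0 .$$

So $\Lambda(Z)=\infty$ $Q$-a.s. on $\{T=\infty\}$. Since $U\ge r$, also $Z=\infty$ there.

The index $n$ with $Z_n\le a<Z_{n+1}$ is a stopping time. Changing measure at that time gives

$$\mathrm E[r+Z-a;Z>a]=U_0\,\mathrm E_Q[e^{-\Lambda(a)};Z>a]. \tag{16}$$

Suppose that $\beta=Q(T=\infty)>0$, and let $\bar\Lambda(a)=\mathrm E_Q[\Lambda(a)\mid T=\infty]$. By (15) and Jensen's inequality, $\int_0^\infty\bar\Lambda'(a)^2\,da\le1/(r\beta)$. Hardy's inequality [12, Theorem 327] states that

$$\int_0^\infty\bar\Lambda(a)^2a^{-2}\,da\le4\int_0^\infty\bar\Lambda'(a)^2\,da,$$

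so the left side is finite. For large $a$, however, (14), (16), and Jensen's inequality give $e^{-\psi(a)}\ge U_0\beta e^{-\bar\Lambda(a)}$. Thus $\psi\le\bar\Lambda+O(1)$, which contradicts the divergence of the integral.

(ii) Put $c_i=2^{-i}\psi(2^{i+2})$, so that $\sum_i2^ic_i^2<\infty$. For $2^k\le n<2^{k+1}$, let

$$q_n=\min\Big(\frac12,\ n^{-2/3}+\sum_{i\ge k}c_i\Big).$$

This sequence is nonincreasing. Young's convolution inequality gives $\sum_k2^k(\sum_{i\ge k}c_i)^2<\infty$, so $\sum_nq_n^2<\infty$. For large $n$, the last complete dyadic block below $n$ and the terms $k^{-2/3}$ give

$$\sum_{k<n}q_k\ge\psi(n)+n^{1/3}.$$

Take $z=0$ and $P(0,1)=1$. For $n\ge1$, take $P(n,0)=q_n$, $P(n,n+1)=1-q_n$, and $f(n)=1$. Then $\mathrm P(Z\ge n)\le\exp(-\psi(n)-n^{1/3})$ for large $n$, which implies (14).

Since $q_n$ is nonincreasing, $u^*(n)\ge1/q_n$. Therefore

$$M_u(n,0)=\frac{rq_n}{r+u^*(n)-1}\le2rq_n^2 .$$

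These probabilities are summable, and each is less than one. So $Q_r(T=\infty)>0$. ∎
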